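# Auxiliary Problem Principle without Strong Monotonicity: Lipschitz Variational Inequalities on Bounded Subsets of $R^N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed auxiliary function, the algorithm derived from the auxiliary problem principle (mirror descent) may fail when the operator is only monotone. We show that, for Lipschitz operators on bounded subsets of $R^N$, it suffices to vary the auxiliary function according to a schedule which ignores the operator. For one explicit sequence of additive, strongly convex auxiliary functions, the gap of the current iterate is $O(k^{-1/6})$ for every monotone Lipschitz operator, every closed convex subset of $[-1,1]^N$, and every convex l.s.c. additional term. No averaging, extrapolation, regularization of the operator, or negative step is used. When the feasible set is a product of intervals and the additional term vanishes, another sequence yields the rate $O(k^{-1/2+\alpha})$ for any prescribed $\alpha>0$, although its Hessians tend uniformly to the identity. Neither a fixed auxiliary function nor a sequence of quadratic ones can solve all these problems.

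**Key Words.** Variational inequalities, monotone operators, auxiliary problem principle, mirror descent, last-iterate convergence, decomposition/coordination algorithms.

## 1. Introduction

Cohen (Ref. 1) solves a variational inequality through a sequence of convex minimization problems built around an auxiliary function. Each step uses only the current point and one value of the operator. It splits into independent subproblems when the auxiliary function, the constraints, and the convex term decompose. For gradient operators, no strong monotonicity is needed for every cluster point to be a solution (Ref. 2). In Remark 2.2 of Ref. 1, Cohen judges that such a result seems out of reach for general monotone operators. His evidence is an example of Chaplais, a rotation of the plane, on which the iterates spiral outward.

Later work has mostly changed the assumptions or the algorithm. One may assume cocoercivity (Ref. 3), average the iterates (Ref. 4), use a second evaluation or a stored one (Refs. 5, 6), regularize the operator (Refs. 7, 8), or use a nonsymmetric auxiliary operator adapted to the problem (Ref. 9). In game theory, the nonconvergence of mirror descent dynamics with a fixed regularizer is well documented (Refs. 10, 11).

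The closest result known to us is due to Shugart and Altschuler (Ref. 12). They make gradient descent-ascent converge on unconstrained convex-concave problems by a schedule of steps which differ between the two players and are sometimes negative. They also show that negative steps are necessary for that method. Earlier, Bowling and Veloso (Ref. 13) obtained convergence in $2\times2$ games with positive variable steps, chosen by comparison with an equilibrium strategy.

In this paper, the algorithm of Ref. 1 is kept as it stands, except that the auxiliary function depends on the iteration index. Every auxiliary function is strongly convex, every step is positive, and all coordinates follow the same rule, which is fixed in advance. We prove three results.

(i) A fixed auxiliary function, or any sequence of quadratic ones, fails on some rotation of a square (Theorem 2.1).

(ii) One explicit sequence solves every monotone Lipschitz problem on every closed convex subset of $[-1,1]^N$, with a gap $O(k^{-1/6})$ at the last iterate (Theorem 2.2).

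(iii) On products of intervals, with no additional convex term, a perturbation of the Euclidean auxiliary function whose Hessian tends to zero is enough. The exponent can then be taken arbitrarily close to $1/2$ (Theorem 3.1).

The exponent $1/2$ is that of the last iterate of the extragradient method (Refs. 14, 15). Methods which combine extrapolation and anchoring reach the exponent $1$ (Ref. 16), and we do not improve on them. The point here is that convergence can be had without any such device.

The constructions rest on two known ideas. First, some continuous dynamics in which the speed depends on the direction of motion converge for monotone operators. Examples are the best response dynamics (Ref. 17; see Ref. 18 for its discrete form) and the traffic dynamics of Smith (Ref. 19). Second, a periodic medium which varies in time can favor one direction of motion, as in the ratchets of physics (Ref. 20). The Hessian of an auxiliary function treats two opposite directions alike. We show that a moving pattern of Hessians does not, and that the difference is enough to dissipate rotation.

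## 2. Auxiliary Problem Principle with Moving Auxiliary Functions

**2.1. Basic Facts.** The space $R^N$ carries the Euclidean norm. We make the following assumptions:

(A1) $U^f$ is a closed convex subset of $[-1,1]^N$;

(A2) $\varphi:R^N\to R\cup\{+\infty\}$ is convex, l.s.c., and finite at some point of $U^f$;

(A3) $\Psi:U^f\to R^N$ is monotone and Lipschitz with some constant $L$.

Any bounded closed convex set meets (A1) after a change of scale. The problem is to find $u^*\in U^f$ with $\varphi(u^*)$ finite and

$$\langle\Psi(u^*),x-u^*\rangle+\varphi(x)-\varphi(u^*)\ge0,\qquad\forall x\in U^f.\tag{1}$$

Set

$$E(u,x)=\langle\Psi(u),u-x\rangle+\varphi(u)-\varphi(x),\qquad G(u)=\max_{x\in U^f}E(u,x).$$

The gap $G$ is nonnegative on $U^f$ and vanishes exactly at the solutions of (1). It is the sum of $\varphi$ and of the function $\max_x[\langle\Psi(u),u-x\rangle-\varphi(x)]$, which is Lipschitz on $U^f$. In particular, $G$ is l.s.c. Hence, if $G(u^k)\to0$, every cluster point of $\{u^k\}$ solves (1).

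**2.2. General Algorithm.** Let $K^k$ be differentiable, strongly convex functions on $R^N$, and let $\epsilon_k>0$.

(i) Choose $u^1\in U^f$ with $\varphi(u^1)$ finite.

(ii) At step $k\ge1$, let $u^{k+1}$ be the unique solution of

$$\min_{u\in U^f}\ K^k(u)+\langle\epsilon_k\Psi(u^k)-(K^k)'(u^k),u\rangle+\epsilon_k\varphi(u).\tag{2}$$

We write $D_K(x,u)=K(x)-K(u)-\langle K'(u),x-u\rangle$.

We first record which choices cannot work. Let $N=2$, $U^f=[-1,1]^2$, $\varphi=0$, and

$$\Psi(u)=\omega J(u-c),\qquad J(u_1,u_2)=(-u_2,u_1),\tag{3}$$

with $\omega>0$ and $c$ interior to $U^f$. The only solution of (1) is $c$. The next theorem adapts the usual energy and area arguments (compare Refs. 1, 10–12).

**Theorem 2.1.** Fix $u^1$ and the positive steps $\epsilon_k$.

(i) If $K^k=K$ for all $k$, the iterates for (3) do not converge to $c$, unless $u^1=c$.

(ii) If $\{K^k\}$ is a given sequence of quadratic functions, the iterates for (3) fail to converge to $c$ for almost every $(\omega,c)$.

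**Proof.** (i) Whenever $u^{k+1}$ is interior, $K'(u^k)-K'(u^{k+1})=\epsilon_k\Psi(u^k)$, and this vector is orthogonal to $c-u^k$. Therefore

$$D_K(c,u^{k+1})=D_K(c,u^k)+D_K(u^k,u^{k+1}).$$

If $u^k\to c$, then $D_K(c,u^k)$ is eventually nondecreasing and tends to zero, so $u^k=c$ for large $k$. The same identity shows that $u^{k+1}=c$ implies $u^k=c$.

(ii) Let $A_k$ be the Hessian of $K^k$. A step ending in the interior multiplies $u^k-c$ by $I-\epsilon_k\omega A_k^{-1}J$, whose determinant is $1+\epsilon_k^2\omega^2/\det A_k\ge1$. Thus, if $u^k\to c$, then for some $n$ the vector $u^n-c$ lies in a proper subspace which depends only on $n$ and $\omega$.

Now fix the faces of the square whose relative interiors contain $u^2,\dots,u^n$. Each iterate minimizes (2) over the affine hull of its face. Hence

$$u^n-c=a(\omega)+[\omega B(\omega)-I]c,$$

where the vector $a$ and the matrix $B$ are polynomial in $\omega$. The determinant of $\omega B(\omega)-I$ equals $1$ at $\omega=0$, so it has finitely many zeros. There are countably many choices of $n$ and of the faces. Thus, for all but countably many $\omega$, the centers $c$ for which convergence occurs lie on countably many lines. □

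The auxiliary functions must therefore vary, and they cannot all be quadratic. We choose

$$\epsilon_k=k^{-5/6},\qquad \tau_k=k^{2/3},\qquad K^k(u)=\sum_{i=1}^N\kappa_k(u_i),\tag{4}$$

where $\kappa_k(0)=\kappa_k'(0)=0$ and

$$\kappa_k''(x)=1+k^4\sum_{\sigma=\pm1}\Big[1-k\,\mathrm{dist}\big(\tau_k(2+\sigma x),\mathbb Z\big)\Big]_+.\tag{5}$$

Each $K^k$ is of class $C^2$ and strongly convex with modulus $1$.

The curvature (5) equals $1$ except on two families of thin walls, which drift toward $-2$ and $+2$ as $k$ grows. A coordinate cannot overtake a wall, whereas a wall may pass over a coordinate between two steps. The result is a speed limit in each direction, which is more generous toward the origin than away from it.

**Theorem 2.2.** *Convergence Theorem.* Under (A1)–(A3), algorithm (2) with the choices (4), (5) satisfies

$$G(u^k)=O(k^{-1/6}).$$

Every cluster point of $\{u^k\}$ solves (1), and the whole sequence converges if the solution is unique. The constant in the estimate may depend on $N$, $U^f$, $\Psi$, $\varphi$, and $u^1$.

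**2.3. Proof of the Convergence Theorem.** Set

$$\gamma_k=1-\frac{\tau_k}{\tau_{k+1}},\qquad\lambda_k=\frac{\gamma_k}{\epsilon_k},\qquad y^k=\frac{u^{k+1}-u^k}{\gamma_k},$$

$$p_k=\frac{E(u^k,u^{k+1})}{\gamma_k}-\frac{\lambda_k}{2}\|y^k\|^2.$$

Then $\gamma_k=\frac{2}{3k}(1+O(1/k))$ and $\lambda_k=\frac23k^{-1/6}(1+O(1/k))$. Comparing $u^{k+1}$ with $u^k$ in (2) gives

$$\tfrac12\|u^{k+1}-u^k\|^2\le D_{K^k}(u^{k+1},u^k)\le\epsilon_kE(u^k,u^{k+1}),\tag{6}$$

so that $p_k\ge0$.

With each coordinate $i$ and sign $\sigma$, we associate the *levels* at the start and at the end of step $k$,

$$s_k=\tau_k(2+\sigma u_i^k),\qquad e_k=\tau_k(2+\sigma u_i^{k+1}).$$

On this scale, the walls of step $k$ are the intervals $(j-1/k,\,j+1/k)$, $j\in\mathbb Z$. For large $k$,

$$s_{k+1}=\frac{\tau_{k+1}}{\tau_k}\,e_k\ge e_k+\tau_{k+1}-\tau_k\ge e_k+\frac3k.\tag{7}$$

Step $k$ is called *regular* if $\lfloor s_{k-1}\rfloor=\lfloor s_{k+1}\rfloor$ for all $2N$ pairs $(i,\sigma)$.

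**Lemma 2.1.** The following statements hold for all large $k$.

(i) For every $(i,\sigma)$, $\lfloor s_{k+1}\rfloor\ge\lfloor s_k\rfloor$.

(ii) Suppose that step $k$ is regular. Let $x\in U^f$ with $\varphi(x)$ finite and $0<\theta\le1/\gamma_k$ satisfy

$$\|u^k+\theta(x-u^k)\|_\infty\le2-10/\tau_k.\tag{8}$$

Then

$$p_k\ge\theta E(u^k,x)-\tfrac12\lambda_k\theta^2\|x-u^k\|^2.\tag{9}$$

**Proof.** (i) By (6), $\varphi(u^{k+1})\le\varphi(u^k)+O(1)$. Since $\varphi$ is bounded below on $U^f$, the right-hand side of (6) is $O(k\epsilon_k)=O(k^{1/6})$.

Suppose that $s_k\ge j$ and $e_k\le j-1/k$ for an integer $j$. Then coordinate $i$ has crossed half a wall, whose length in the variable $x$ is $b=k^{-5/3}$. Taylor's formula gives

$$D_{K^k}(u^{k+1},u^k)\ge\int_0^bt\,k^4\,\frac tb\,dt=\frac{k^{2/3}}3,$$

which is impossible for large $k$. Hence, for every integer $j$,

$$s_k\ge j\ \Longrightarrow\ e_k>j-1/k.\tag{10}$$

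Together with (7), this proves (i).

(ii) Suppose that, for some $(i,\sigma)$, the interval between $s_k$ and $e_k$ meets the wall centered at $j$. We claim that

$$s_{k+1}\le s_k+6/k.\tag{11}$$

Let $n=\lfloor s_{k-1}\rfloor=\lfloor s_{k+1}\rfloor$.

If $j\le n$, then $e_{k-1}>j-1/(k-1)$ by (10), and $s_k>j+1/k$ by (7). The wall is met, so $e_k<j+1/k\le e_{k-1}+3/k$. Since $\tau_{k+1}/\tau_k\le\tau_k/\tau_{k-1}\le2$, inequality (11) follows.

If $j\ge n+1$, then $s_{k+1}<j$, and $e_k<j-1/k$ by (7). The wall is met, so $s_k>j-1/k$, and (11) holds again.

Let $w=u^k+y^k$. A direct calculation gives

$$s_{k+1}-s_k=(\tau_{k+1}-\tau_k)(2+\sigma w_i).$$

Since $k(\tau_{k+1}-\tau_k)/\tau_k\to2/3$, inequality (11) implies, for large $k$,

$$\sigma w_i\le-2+10/\tau_k,\qquad\text{hence}\quad\sigma y_i^k<0.\tag{12}$$

Now write

$$(K^k)'(u^{k+1})-(K^k)'(u^k)=u^{k+1}-u^k+\nu.$$

A component $\nu_i$ vanishes unless coordinate $i$ meets a wall, and otherwise it has the sign of $y_i^k$. Put $y=\theta(x-u^k)$. By (8) and (12),

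$$\langle\nu,y-y^k\rangle=\langle\nu,u^k+y-w\rangle\le0.$$

We test the optimality condition of (2) with $z=u^k+\gamma_ky\in U^f$, drop the term in $\nu$, and divide by $\epsilon_k\gamma_k$. This gives

$$\lambda_k\langle y^k,y-y^k\rangle+\langle\Psi(u^k),y-y^k\rangle+\frac{\varphi(z)-\varphi(u^{k+1})}{\gamma_k}\ge0.$$

Finally, $2\langle y^k,y-y^k\rangle\le\|y\|^2-\|y^k\|^2$ and $\varphi(z)\le\varphi(u^k)+\gamma_k\theta[\varphi(x)-\varphi(u^k)]$. These inequalities yield (9). □

The next lemma compares a piece of trajectory with its chord. It is the only place where monotonicity is used.

**Lemma 2.2.** For $k<l$, let

$$h=\sum_{j=k}^{l-1}\gamma_j,\qquad\underline\lambda=\min_{k\le j<l}\lambda_j,\qquad d=\max_{k\le j\le l}\|u^j-u^k\|.$$

Then

$$E(u^k,u^l)\ge\sum_{j=k}^{l-1}\gamma_jp_j+\frac{\underline\lambda}{2h}\|u^l-u^k\|^2-\frac{2L^2d^2h}{\underline\lambda}.\tag{13}$$

**Proof.** All sums run over $k\le j<l$. By the definition of $p_j$,

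$$E(u^k,u^l)=\sum\gamma_jp_j+\sum\gamma_j\langle\Psi(u^j)-\Psi(u^k),y^j\rangle+\tfrac12\sum\gamma_j\lambda_j\|y^j\|^2.\tag{14}$$

Let $\bar y=(u^l-u^k)/h$, and define $S\ge0$ by $hS^2=\sum\gamma_j\|y^j-\bar y\|^2$. Then $\sum\gamma_j\|y^j-\bar y\|\le hS$, and the last term of (14) is at least $\frac12\underline\lambda h(\|\bar y\|^2+S^2)$.

The point $x^j=u^k+(\gamma_k+\dots+\gamma_{j-1})\bar y$ lies on the chord, and $\|u^j-x^j\|\le hS$. Monotonicity gives $\langle\Psi(x^j)-\Psi(u^k),\bar y\rangle\ge0$. Therefore

$$\langle\Psi(u^j)-\Psi(u^k),y^j\rangle\ge-Ld\,\|y^j-\bar y\|-LhS\,\|\bar y\|.$$

Since $h\|\bar y\|\le d$, the middle term of (14) is at least $-2LdhS$. Minimizing $\frac12\underline\lambda hS^2-2LdhS$ over $S$ gives (13). □

**Proof of Theorem 2.2.** Throughout, $k$ is large. Set

$$m_k=\lceil200Nk^{2/3}\rceil,\qquad\mu=m_k/k,\qquad l=k+m_k,\qquad g=1-\tau_k/\tau_l.$$

Then $\mu\sim200Nk^{-1/3}$ and $g\sim\frac23\mu$. Let $h$, $\underline\lambda$, $d$ be as in Lemma 2.2. Since $1-g=\prod_{j=k}^{l-1}(1-\gamma_j)$,

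$$h/g=1+\mu/3+o(\mu),\qquad\underline\lambda=\lambda_k(1+O(\mu)).\tag{15}$$

(a) *The chord can be stretched.* Lemma 2.1(i) gives $s_j>s_k-1$ for $j>k$. Hence, for every $(i,\sigma)$,

$$\sigma(u_i^j-u_i^k)\ge-g\,(2+\sigma u_i^k)-1/\tau_k,\qquad k<j\le l.\tag{16}$$

In particular, $d=O(\mu)$. Put $\eta=2/(g\tau_k)$ and $\theta=(1-\eta)/g$. Then $\eta\le10^{-4}\mu$ and $0<\theta\le1/\gamma_k$. By (16),

$$2+\sigma[u_i^k+\theta(u_i^l-u_i^k)]\ge\eta-\frac1{g\tau_k}\ge\frac{10}{\tau_k}.$$

So (8) holds with $x=u^l$. Moreover, by (15),

$$1+0.33\mu\le\theta h\le1+\mu.\tag{17}$$

If step $k$ is regular, (9) and (13) give

$$p_k\ge\theta\sum_{j=k}^{l-1}\gamma_jp_j+\frac{\theta\|u^l-u^k\|^2}{2h}(\underline\lambda-\theta h\lambda_k)-\frac{2L^2d^2\theta h}{\underline\lambda}.$$

The last two terms are $O(\mu\lambda_k)$ and $O(\mu^2/\lambda_k)$, hence both are $O(\mu k^{-1/6})$. Put $\pi_j=j^{1/6}p_j$. Since $(k/j)^{1/6}\ge1-\mu/6$ for $j<l$, there is a constant $C_0$ such that, at every large regular step,

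$$\pi_k\ge(1+0.33\mu)(1-\mu/6)\sum_{j=k}^{l-1}\frac{\gamma_j}{h}\,\pi_j-C_0\mu.\tag{18}$$

(b) *Few steps are irregular.* The two levels $s_j$ of a coordinate add up to $4\tau_j$. Between the indices $k-1$ and $l$, the $2N$ nondecreasing integer parts therefore increase in total by at most $4N(\tau_l-\tau_{k-1})+2N$. Each increase makes at most two steps irregular. So $[k,l)$ contains at most $(16/3+o(1))Nm_kk^{-1/3}$ irregular steps.

The weights $\gamma_j/h$ add up to $1$, and each equals $(1+o(1))/m_k$. Hence the irregular indices, together with $j=k$, carry a weight of at most $6Nk^{-1/3}\le0.03\mu$.

(c) *Large values propagate backward.* Let $M\ge10C_0$. Suppose that $k$ is regular and that $\pi_j\ge M$ for every regular $j\in(k,k+m_k)$. All $\pi_j$ are nonnegative, so (18) and (b) give

$$\pi_k\ge(1+\mu/10)M-C_0\mu\ge M.$$

Fix a regular index $k_0$ from which all the preceding estimates hold, and take $M>\max(10C_0,\pi_{k_0})$. Suppose that, for some $k\ge k_0$, every regular $j\in(k,k+m_k)$ had $\pi_j\ge M$. Since $k+m_k$ increases with $k$, downward induction would give $\pi_{k_0}\ge M$, a contradiction. Thus each interval $(k,k+m_k)$, $k\ge k_0$, contains a regular $j$ with $p_j\le Mj^{-1/6}$.

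For this $j$, condition (8) holds with $\theta=1$ and any $x\in U^f$. By (9),

$$G(u^j)\le p_j+2N\lambda_j=O(j^{-1/6}).\tag{19}$$

(d) *The remaining iterates.* Given a large $n$, let $k$ be the least integer with $k+m_k\ge n$. Then $k+m_k\le n+1$. The index $j$ found in (c) therefore satisfies $j\le n\le j+m_j$.

By (16), $\|u^n-u^j\|=O(n^{-1/3})$. If $j<n$, Lemma 2.2 gives $E(u^j,u^n)\ge-O(n^{-5/6})$, whence $\varphi(u^n)\le\varphi(u^j)+O(n^{-1/3})$. Since $G-\varphi$ is Lipschitz,

$$G(u^n)\le G(u^j)+O(n^{-1/3}),$$

and (19) completes the proof. □

**Remark 2.1.** The choices (4), (5) do not depend on $L$, $N$, $U^f$, or $\varphi$. If $U^f$ is a product of convex sets and $\varphi$ is additive over the factors, then (2) splits into independent subproblems. The theorem thus applies to monotone games with Lipschitz gradients and compact convex strategy sets, including matrix games. Each player needs only the iteration index, its own strategy, and its own partial gradient.

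**Remark 2.2.** The steps satisfy the conditions used in Section 3 of Ref. 1:

$$\epsilon_k>0,\qquad\sum\epsilon_k=+\infty,\qquad\sum\epsilon_k^2<+\infty.\tag{20}$$

As in Ref. 1, no upper bound is imposed on the curvature of the auxiliary functions. One might suspect that the stiffness of the walls is essential. The next section shows that, on products of intervals, it is not.

## 3. Case of Nearly Quadratic Auxiliary Functions

We now add the following assumption:

(A4) $U^f=I_1\times\dots\times I_N$, where the $I_i$ are closed subintervals of $[-1,1]$, and $\varphi=0$.

Let $\mathcal N(u)$ be the normal cone to $U^f$ at $u$. Define the residual

$$\mathcal R(u)=\mathrm{dist}(-\Psi(u),\mathcal N(u)).$$

Then $G(u)\le2\sqrt N\,\mathcal R(u)$.

**Theorem 3.1.** For every $\alpha>0$, there exist steps $\epsilon_k$ satisfying (20) and strongly convex functions $\kappa_k\in C^\infty(R)$, all depending only on $\alpha$, with the following properties.

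(i) $\kappa_k''\to1$ uniformly on $R$.

(ii) For every $N$, every problem satisfying (A3), (A4), and every $u^1\in U^f$, algorithm (2) with $K^k(u)=\sum_i\kappa_k(u_i)$ satisfies

$$\mathcal R(u^k)=O(k^{-1/2+\alpha}),\qquad G(u^k)=O(k^{-1/2+\alpha}).$$

The constants may depend on $\alpha$ and on the problem.

If $\kappa_k''=1/a$, step (2) has a simple description. Coordinate $i$ follows the equation $\dot x=a(x)$ during the signed time $-\epsilon_k\Psi_i(u^k)$, and the result is projected onto $I_i$. We shall compose such flows so that their oscillating parts cancel to a high order, while a drift quadratic in $\Psi_i$ survives. The calculation is of the kind used in averaging theory.

Given parameters $A,B$, a *cycle* is a finite list of vector fields on the line. Each is of the first kind, $1+A\cos(\vartheta+c)$, or of the second kind, $1+B\sin(\vartheta+c)$, with a shift $c$ independent of $A,B$. The *cycle map* sends $\vartheta$ to the point reached by following each field in turn during a time $s$.

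**Lemma 3.1.** For every integer $p\ge3$, there is a cycle, of some length $m$, whose map equals $\vartheta+P(s;A,B)+O(|s|^p)$, uniformly for $\vartheta\in R$ and $|s|,|A|,|B|\le1$. Here

$$P(s;A,B)=ms+\frac m4ABs^2+\sum_{l=3}^{p-1}P_l(A,B)s^l,\tag{21}$$

and the $P_l$ are polynomials with $P_l(-A,-B)=P_l(A,B)$.

**Proof.** The displacement produced by a cycle is smooth in all variables and periodic in $\vartheta$, so its Taylor remainders in $s$ are uniform. The coefficient of $s^l$ is a linear combination of products of $l$ factors, each a field or a derivative of a field. It is therefore a trigonometric polynomial in $\vartheta$ of degree at most $l$, with coefficients polynomial in $A,B$.

Start from the fields $X_1,\dots,X_4$ given by

$$1+A\cos\vartheta,\qquad1+B\sin\vartheta,\qquad1-A\cos\vartheta,\qquad1-B\sin\vartheta.$$

The coefficient of $s$ is $4$. The coefficient of $s^2$ is $\frac12\sum_jX_jX_j'+\sum_{i<j}X_iX_j'$, whose mean over $\vartheta$ is $AB$.

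Suppose that a cycle has the map $\vartheta+Q(s)+s^lC(\vartheta)+O(|s|^{l+1})$, where $l\ge2$ and $Q$ is a polynomial of degree less than $l$, independent of $\vartheta$. Concatenate $l+1$ copies of it, shifted by $2\pi j/(l+1)$, $j=0,\dots,l$. The new map is

$$\vartheta+(l+1)Q(s)+s^l\sum_{j=0}^lC\Big(\vartheta+\frac{2\pi j}{l+1}\Big)+O(|s|^{l+1}).$$

Since $C$ has degree at most $l$, the sum equals $l+1$ times the mean of $C$. Applying this for $l=2,\dots,p-1$ gives (21).

Changing the signs of both $A$ and $B$ amounts to shifting $\vartheta$ by $\pi$. This leaves $P$ unchanged. □

We now define the schedule. Fix an integer $r\ge1$ with $r/(2r+15)\ge1/2-\alpha$, and take the cycle of Lemma 3.1 for $p=r+9$. The iterations are grouped into *epochs* $n=1,2,\dots$. In epoch $n$, put

$$q=2^n,\qquad\epsilon=q^{-r-8},\qquad T=q^{2r+15}.\tag{22}$$

All steps of the epoch equal $\epsilon$. The epoch consists of $r+1$ *stages*, with successive parameters $V=q,\,1,\,q^{-1},\dots,q^{1-r}$. Each stage runs through the cycle $T$ times, with one iteration per field. With $\rho=q\epsilon V$, the iteration attached to a field of shift $c$ uses $\kappa_k''=1/a$, where

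$$a(x)=\begin{cases}1+q^{-1}\cos(x/\rho+c),&\text{for the first kind},\\[2pt]1-q^{-1}\sin x\,\sin(x/\rho+c),&\text{for the second kind}.\end{cases}\tag{23}$$

Statement (i) of the theorem is clear. Conditions (20) follow from $T\epsilon=q^{r+7}$ and $T\epsilon^2=1/q$.

**Lemma 3.2.** The following statements hold in every stage of every sufficiently late epoch.

(i) If $0<W\le V$ and $\mathcal R\le W$ at the start of some cycle, then $\mathcal R\le3W$ from there to the end of the stage.

(ii) If $\mathcal R\le V$ at the start of the stage, then $\mathcal R\le V/q$ at its end.

**Proof.** The symbols $O$ and $o$ refer to $q\to\infty$. They depend only on $r$, $N$, and $L$. Put $h=m\epsilon$ and $\lambda=1/(4q^3V)$.

(a) *One cycle with a constant input.* Let $\Phi_v(x)$ be the point reached from $x$ by following each field (23) of the cycle during the time $\epsilon v$, without projection. It is continuous and strictly increasing in $v$, and $\Phi_0(x)=x$. Define

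$$f(v,x)=\frac\rho h\,P\Big(\frac{\epsilon v}\rho;\ \frac1q,\ -\frac{\sin x}q\Big).$$

For $|v|\le8V$ and $|x|\le1$, we claim that

$$\Phi_v(x)=x+hf(v,x)+O(h\epsilon|v|).\tag{24}$$

Indeed, the trajectory stays within $2h|v|$ of $x$. Freezing the factor $\sin x$ in (23) at its initial value thus changes the fields by at most $2h|v|/q$. The frozen fields have Lipschitz constant at most $1/(q\rho)$, and the total time is $h|v|=O(\rho/q)$. By Gronwall's inequality, the end point changes by $O(h^2v^2/q)$. This is $O(h\epsilon|v|)$, because $V\le q$.

For the frozen fields, Lemma 3.1 applies with $\vartheta=x/\rho$ and $s=\epsilon v/\rho$, so that $|s|\le8/q$. The remainder is $O(\rho|s|^p)=O(\epsilon|v|q^{-r-8})=O(h\epsilon|v|)$. This proves (24).

Since the $P_l$ are even, $\partial_BP_l=O(1/q)$ at the relevant arguments. Hence (21) gives, on the same range,

$$f(0,x)=0,\qquad\partial_vf=1+o(1),\qquad\partial_xf=-(1+o(1))\lambda v^2\cos x.$$

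The inverse $\chi(\cdot,x)$ of $f(\cdot,x)$ is therefore defined for $|w|\le6V$, and

$$\chi(0,x)=0,\qquad\partial_w\chi=1+o(1),\qquad\partial_x\chi=(1+o(1))\lambda w^2\cos x.\tag{25}$$

For vector arguments, $\chi$ acts componentwise.

(b) *One cycle of the algorithm.* The contribution of coordinate $i$ to $\mathcal R(u^k)$ is either $|\Psi_i(u^k)|$ or zero. In the second case the coordinate does not move. It follows that

$$\|u^{k+1}-u^k\|\le(1+1/q)\,\epsilon\,\mathcal R(u^k),$$

$$\mathcal R(u^{k+1})\le\mathcal R(u^k)+\|\Psi(u^{k+1})-\Psi(u^k)\|\le(1+2L\epsilon)\mathcal R(u^k).\tag{26}$$

Let $x^t$ be the iterate after $t$ cycles of the stage, and put

$$v^t=-\Psi(x^t),\qquad w^t=(x^{t+1}-x^t)/h.$$

Suppose that $\mathcal R(x^t)\le2W$. By the two preceding estimates, $\mathcal R\le3W$ during the next cycle, and

$$\|w^t\|\le(1+o(1))\mathcal R(x^t)\le4W.\tag{27}$$

Moreover, $-\Psi$ stays within $\zeta=4LhW$ of $v^t$ during this cycle. We claim that there is a vector $\delta^t$ such that

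$$v^t+\delta^t-\chi(w^t,x^t)\in\mathcal N(x^{t+1}),\qquad\|\delta^t\|=O(\epsilon W).\tag{28}$$

We argue one coordinate at a time. If $|v_i^t|\le\zeta$, then $w_i^t=O(\zeta)$, and we take $\delta_i^t=\chi(w_i^t,x_i^t)-v_i^t$.

Suppose that $v_i^t>\zeta$; the case $v_i^t<-\zeta$ is symmetric. The coordinate is pushed to the right throughout the cycle. Let $b$ be the right end of $I_i$. Each flow is increasing in its initial point and in its duration. Hence there is $v'\in[v_i^t-\zeta,v_i^t+\zeta]$ with

$$x_i^{t+1}=\min\{b,\Phi_{v'}(x_i^t)\}.$$

Let $v''\in[0,v']$ satisfy $\Phi_{v''}(x_i^t)=x_i^{t+1}$. Then $v'-v''$ is normal to $I_i$ at $x_i^{t+1}$. Also $v''\le w_i^t/(1-1/q)\le5W$, so (24) and (25) give $\chi(w_i^t,x_i^t)=v''+O(\epsilon W)$. This proves (28).

In particular,

$$\mathcal R(x^{t+1})\le(1+o(1))\|w^t\|+O(\epsilon W).\tag{29}$$

(c) *An energy inequality.* For scalar arguments, put

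$$H(w,x)=\int_0^w\chi(z,x)\,dz,\qquad F(w,x)=w\chi(w,x)-H(w,x).$$

When $\mathcal R(x^t)\le2W$, define

$$\Lambda_t=\sum_iF(w_i^t,x_i^t)-\langle\delta^t,w^t\rangle=\tfrac12\|w^t\|^2+o(W^2).\tag{30}$$

Suppose that the residual is at most $2W$ at both $x^{t-1}$ and $x^t$. By (28) and the monotonicity of the normal cone,

$$\langle\chi(w^t,x^t)-\chi(w^{t-1},x^{t-1}),w^t\rangle\le\langle v^t-v^{t-1}+\delta^t-\delta^{t-1},w^t\rangle.\tag{31}$$

The monotonicity of $\Psi$ gives $\langle v^t-v^{t-1},w^{t-1}\rangle\le0$. So the right-hand side of (31) is at most

$$\langle\delta^t,w^t\rangle-\langle\delta^{t-1},w^{t-1}\rangle+O(\epsilon W)\,\|w^t-w^{t-1}\|.$$

For the left-hand side, consider one coordinate and write $w,x,w',x'$ for $w_i^t,x_i^t,w_i^{t-1},x_i^{t-1}$. Since $H(\cdot,x')$ is strongly convex with modulus $1/2$,

$$w[\chi(w,x)-\chi(w',x')]\ge F(w,x)-F(w',x')+H(w,x)-H(w,x')+\tfrac14(w-w')^2.$$

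Now $x-x'=hw'$, and the cosine exceeds $0.54$ on $[-1,1]$. By (25) and the mean value theorem, there is $\beta\in[1/6,1/2]$ such that

$$H(w,x)-H(w,x')=\beta h\lambda w'w^3\ge\tfrac16h\lambda w^4-O(\epsilon W)\,|w-w'|.$$

Here we used $\lambda w^2=O(V/q^3)=O(1)$.

We sum over the coordinates and absorb the terms linear in $\|w^t-w^{t-1}\|$ into the quadratic one. This yields

$$\Lambda_t\le\Lambda_{t-1}-\frac{h\lambda}{6N}\|w^t\|^4+O(\epsilon^2W^2).\tag{32}$$

(d) *Proof of (i).* Let $\mathcal R(x^{t_0})\le W$, and suppose that the residual is at most $2W$ at $x^{t_0},\dots,x^t$, with $t<T$. By (27) and (30), $\Lambda_{t_0}\le(\frac12+o(1))W^2$. Since $T\epsilon^2=1/q$, inequality (32) gives the same bound for $\Lambda_t$. Then (30) and (29) give

$$\mathcal R(x^{t+1})\le(1+o(1))W\le2W.$$

Statement (i) follows by induction and (26).

(e) *Proof of (ii).* Take $W=V$ and $t_0=0$. Summing (32) gives

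$$\frac{h\lambda}{6N}\sum_{t=1}^{T-1}\|w^t\|^4\le V^2.$$

On the other hand, $Th\lambda V^2=\frac m4q^{r+4}V\ge\frac m4q^5$. Hence $\|w^t\|=O(Vq^{-5/4})$ for some $t<T$. By (29), $\mathcal R(x^{t+1})\le V/(3q)$ for large $q$. If the stage is not yet over, we apply (i) with $W=V/(3q)$. □

**Proof of Theorem 3.1.** Only statement (ii) remains. The residual is bounded on $U^f$, so it is at most $q$ at the start of every late epoch. Applying Lemma 3.2(ii) to the $r+1$ stages in turn gives $\mathcal R\le q^{-r}$ at the end of the epoch.

Since $q$ doubles from one epoch to the next, every late epoch in fact starts with $\mathcal R\le2^rq^{-r}$. For large $q$, we have $6^rq^{-r}\le q^{1-r}\le V$ in all its stages. Lemma 3.2(i), applied stage by stage, then gives $\mathcal R\le3\cdot6^rq^{-r}$ throughout the epoch.

An index $k$ of this epoch satisfies $k=O(q^{2r+15})$. Therefore $\mathcal R(u^k)=O(k^{-r/(2r+15)})$, which completes the proof. □

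**Remark 3.1.** Each iteration of Theorem 3.1 is a projected gradient step in which the step of each coordinate is multiplied by a factor between $1-1/q$ and $1+1/q$. These factors tend to $1$. If they are replaced by $1$, the method fails on (3) by Theorem 2.1.

**Remark 3.2.** The same observation shows that the rule has no regret. Replace $\Psi(u^k)$ by any bounded sequence of vectors. The iterates are then those of online gradient descent for vectors perturbed by $o(1)$. For nonincreasing steps, that method has regret $O(1/\epsilon_k+\sum_{j\le k}\epsilon_j)$ after $k$ steps (Ref. 21). This is $o(k)$ by (22), and the perturbations add only $o(k)$.

## 4. Conclusions

For Lipschitz operators on bounded subsets of $R^N$, the auxiliary problem principle needs neither strong monotonicity nor symmetry of the operator. A single schedule of additive auxiliary functions makes every cluster point a solution, and it preserves the decomposition of the auxiliary problem. The obstruction in Remark 2.2 of Ref. 1 applies to auxiliary functions which are fixed or quadratic. On products of intervals, with no additional convex term, a vanishing perturbation of the quadratic function removes it and nearly attains the last-iterate exponent of the extragradient method.

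We have not proved that the whole sequence converges when there are several solutions, nor that either exponent is optimal. The estimates are asymptotic and the auxiliary functions oscillate on fine scales, so we make no claim of numerical efficiency. Multivalued operators, unbounded sets, infinite-dimensional spaces, and general constraints with uniformly bounded curvature remain open.
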